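# A Short Proof of the Coifman–Lafon Bandwidth Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a smooth compact submanifold of $\mathbb{R}^n$ without boundary, and let $Q$ be a bounded real potential on $X$. Coifman and Lafon showed that an eigenfunction of $\Delta+Q$ with eigenvalue $\nu^2>0$ has an extension to $\mathbb{R}^n$ that is bandlimited with band $\mathcal{O}(\nu)$, up to any preset relative error. We give a short proof that uses no nearest-point projection, curvature estimate or elliptic regularity. The extension is a finite sum of sheared tensor products whose norms are known exactly, and one term is made thicker than the others so that they cannot cancel it. We also show that the bandlimited approximant can be taken close to the eigenfunction in $L^2(X)$.

*Key words:* geometric harmonics, bandlimited functions, intrinsic and extrinsic bandwidths, out-of-sample extension

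## 1 Introduction

A function computed on a data set often has to be evaluated at new points. When the data lie on a submanifold $X\subset\mathbb{R}^n$, one would like an extension that oscillates no faster in $\mathbb{R}^n$ than the function does along $X$. In their work on geometric harmonics, Coifman and Lafon proved that this is possible for the intrinsic Fourier modes of $X$, up to a constant factor in the frequency [1, Proposition 11]; see also [4]. Their result was later used to analyze neural networks that learn such modes [6].

The proof in [1] extends an eigenfunction $\phi$ of frequency $\nu$ as $e^{-\nu^2|x-x'|^2}\phi(x')$, where $x'$ is a point of $X$ nearest to $x$. It bounds the derivatives of order $m$ of this function and then truncates its Fourier transform. Two lemmas carry the work: a Jacobian estimate for normal coordinates in terms of curvature, and an induction on elliptic estimates. Taking $m=1$ removes the induction, but the nearest-point map, its derivative and the Jacobian must still be controlled. We know of no other published proof.

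Here we dispense with both lemmas. Locally, $X$ is a graph $v=g(u)$, and we extend in the fixed direction $v$ rather than along the normals. Norms are then computed by Fubini's theorem. When the local extensions are added they might cancel, which matters because the error is measured relative to their sum. We prevent this by making the largest piece thicker than the others by a fixed factor.

The thickness $1/\nu$, the use of Green's formula and the final truncation come from [1]. Flattening graphs and patching with a partition of unity is the usual way to build Sobolev extensions [2, Chapter 5]. Extending from a submanifold, approximating by a bandlimited function and restricting again is a method used by Fuselier and Wright [3], who rely on the Sobolev trace and extension theorem. We do not use that theorem. Our contribution is the observation that the graph construction, with unequal thicknesses, gives the whole estimate directly.

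Section 2 contains the statement and its complete proof. In section 3 we add an estimate on $X$ that the original statement does not contain. Two appendices, not needed for the proof, treat smooth potentials and submanifolds with boundary.

## 2 Extension of eigenfunctions

### 2.1 Notation

Let $X\subset\mathbb{R}^n$ be a smooth compact submanifold without boundary, of dimension $d\geq1$ and codimension $p=n-d\geq 1$. We write $\|\cdot\|_X$ for the $L^2$ norm with respect to the Riemannian measure, and $\|\cdot\|$ for the $L^2$ norm on a Euclidean space. The space $H^1$ consists of the $L^2$ functions whose gradient is in $L^2$.

Let $\Delta$ be the nonnegative Laplace–Beltrami operator and let $Q\in L^\infty(X)$ be real. The eigenfunctions $\phi_j\in H^1(X)$ satisfy

$$(\Delta+Q)\phi_j=\nu_j^2\phi_j,\qquad \|\phi_j\|_X=1,\qquad \nu_j^2\to+\infty .$$

Finitely many of the eigenvalues $\nu_j^2$ may be zero or negative, so we put

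$$\omega_j=\sqrt{\max(1,\nu_j^2)} .$$

Constants implied by $\lesssim$ and $\asymp$ depend only on $X$ and $\|Q\|_\infty$.

**Definition 1** *A function $B\in L^2(\mathbb{R}^n)$ has* band $R$ *if its Fourier transform $\widehat B(\xi)=\int B(x)e^{-2i\pi\langle\xi,x\rangle}dx$ vanishes for $|\xi|>R$.*

### 2.2 The bandwidth estimate

**Proposition 2** *There is a constant $A$, depending only on $X$ and $\|Q\|_\infty$, such that for every $j$ there is a function $F_j\in H^1(\mathbb{R}^n)$ with the following properties:*

- *$F_j(x)=\phi_j(x)$ for all $x\in X$, and $F_j$ is of class $C^k$ whenever $\phi_j$ is ($0\leq k\leq\infty$);*
- *$F_j$ vanishes at distance greater than $1/\omega_j$ from $X$, and $\|F_j\|\asymp\omega_j^{-p/2}$;*
- *for every $\varepsilon>0$ there is a function $B_j$ of band $A\omega_j/\varepsilon$ such that*

$$\|F_j-B_j\|\leq\varepsilon\|F_j\| .$$

This contains Proposition 11 of [1]. Indeed, if $\nu_*^2$ is the least positive eigenvalue, then for every positive eigenvalue $B_j$ has band $C\nu_j$, with $C=A\max(1,1/\nu_*)/\varepsilon$ independent of $j$. Positivity is implicit in the statement of [1], since a band must be real and the only function of band zero is $0$. The second property gives the localization and energy that [1] obtains in the course of its proof.

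**PROOF.** We use the following lemma, which applies to any function with one derivative.

**Lemma 3** *Let $f\in H^1(X)$ and $\omega\geq1$. Then $f$ has an extension $F\in H^1(\mathbb{R}^n)$, of class $C^k$ whenever $f$ is, that vanishes at distance greater than $1/\omega$ from $X$ and satisfies*

$$\|F\|\asymp\omega^{-p/2}\|f\|_X,\qquad \|\nabla F\|\lesssim\omega^{-p/2}\big(\|\nabla f\|_X+\omega\|f\|_X\big).$$

Cover $X$ by open sets $U_1,\dots,U_N\subset\mathbb{R}^n$, each with its own Cartesian coordinates $(u,v)\in\mathbb{R}^d\times\mathbb{R}^p$, such that

$$X\cap U_i=\{(u,v)\in U_i:\ v=g_i(u)\},\qquad g_i\in C_c^\infty(\mathbb{R}^d,\mathbb{R}^p).$$

Fix a smooth partition of unity $\{\rho_i\}$ on $X$ and $r\in(0,1]$ such that $U_i$ contains all points within $2r$ of $\operatorname{supp}\rho_i$. Let $f_i(u)=(\rho_if)(u,g_i(u))$ when $(u,g_i(u))\in U_i$, and $f_i(u)=0$ otherwise. The measure on each graph is comparable to $du$, and $f=\sum_i\rho_if$. Together with the chain rule, this gives

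$$\max_i\|f_i\|\asymp\|f\|_X,\qquad \|\nabla f_i\|\lesssim\|\nabla f\|_X+\|f\|_X. \tag{1}$$

Fix a smooth function $\theta$ supported in the unit ball of $\mathbb{R}^p$, with $\theta(0)=1$ and $\|\theta\|=1$. For thicknesses $s_i\in(0,r]$ to be chosen, set

$$G_i(u,v)=f_i(u)\,\theta\!\left(\frac{v-g_i(u)}{s_i}\right),\qquad F=\sum_{i=1}^N G_i .$$

The function $G_i$ is supported within $s_i$ of $\operatorname{supp}\rho_i$, hence in $U_i$. It therefore equals $\rho_if$ on all of $X$. So $F$ extends $f$, and it is of class $C^k$ if $f$ is. For fixed $u$, the substitution $v=g_i(u)+s_iw$ in the integrals of $|G_i|^2$ and $|\nabla G_i|^2$ yields

$$\|G_i\|=s_i^{p/2}\|f_i\|,\qquad \|\nabla G_i\|\lesssim s_i^{p/2}\big(\|\nabla f_i\|+s_i^{-1}\|f_i\|\big). \tag{2}$$

Now number the pieces so that $\|f_1\|$ is the largest, and choose

$$s_1=\frac r\omega,\qquad s_2=\dots=s_N=\frac{s_1}{4N^2}.$$

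Since $p\geq1$, the identity in (2) gives $\|G_i\|\leq\|G_1\|/(2N)$ for $i\geq2$. Hence

$$\tfrac12\|G_1\|\leq\|F\|\leq\tfrac32\|G_1\| .$$

All the $s_i$ are comparable to $1/\omega$, so both estimates of the lemma follow from (1) and (2). The lemma is proved.

Let $F_j$ be the extension obtained for $f=\phi_j$ and $\omega=\omega_j$. It has the first two properties in the proposition. By Green's formula,

$$\|\nabla\phi_j\|_X^2=\nu_j^2-\int_XQ|\phi_j|^2\lesssim\omega_j^2, \tag{3}$$

so the lemma gives $\|\nabla F_j\|\leq A\omega_j\|F_j\|$. Put $R=A\omega_j/\varepsilon$, and let $\widehat B_j$ equal $\widehat F_j$ for $|\xi|\leq R$ and $0$ elsewhere. By Plancherel's theorem,

$$\|F_j-B_j\|^2=\int_{|\xi|>R}|\widehat F_j(\xi)|^2d\xi\leq\frac{\|\nabla F_j\|^2}{(2\pi R)^2}\leq\varepsilon^2\|F_j\|^2 .\qquad\square$$

The embedding enters $A$ only through the dimensions, $N$, $r$ and the first derivatives of the $g_i$ and $\rho_i$. The eigenvalue equation enters only through (3).

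## 3 Restriction of the approximant

The two conditions in the statement of [1], exact extension and small relative error, are weak when taken alone. Given any $R>0$, dilate a bump function until its relative $L^2$ distance from the functions of band $R$ is less than $\varepsilon$, and translate it off $X$. Adding a large multiple of it to any square-integrable extension of $\phi_j$ meets both conditions with band $R$. Such an extension is useless, and the second property in Proposition 2 excludes it.

Even so, $X$ has measure zero, and an estimate in $L^2(\mathbb{R}^n)$ does not by itself tie $B_j$ to $\phi_j$ on $X$. For our extension, a smooth frequency cutoff supplies this link. The argument is the classical convolution proof of Jackson's inequality (see [5]), applied in each chart.

**Proposition 4** *For $0<\varepsilon<1$, after enlarging $A$ by a factor depending only on $X$ and $\|Q\|_\infty$, the function $B_j$ in Proposition 2 can be chosen so that also*

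$$\|\phi_j-B_j\|_X\leq\varepsilon .$$

**PROOF.** Fix a radial Schwartz function $K$ with $\int K=1$ and $\widehat K$ supported in the unit ball. For $R\geq1$ let $K_R(y)=R^nK(Ry)$ and $B_j=K_R*F_j$, which has band $R$. Since $|1-\widehat K(\xi/R)|\lesssim|\xi|/R$, Plancherel's theorem gives

$$\|F_j-B_j\|\lesssim\frac{\omega_j}{R}\|F_j\| .$$

Consider one piece $G_i$ of $F_j$. Its gradient has a bound that does not depend on $v$:

$$|\nabla G_i(u,v)|\lesssim h(u):=|\nabla f_i(u)|+\omega_j|f_i(u)| .$$

By (1) and (3), $\|h\|\lesssim\omega_j$. Write $y'$ for the first $d$ coordinates of $y$. If $f_i$ is smooth, integration along segments gives

$$|G_i-K_R*G_i|(u,v)\lesssim\int_{\mathbb{R}^n}|K_R(y)|\,|y|\int_0^1h(u-ty')\,dt\,dy .$$

Setting $v=g_i(u)$ and applying Minkowski's inequality in $u$, we obtain

$$\|G_i-K_R*G_i\|_{L^2(X\cap U_i)}\lesssim\frac{\|h\|}R\lesssim\frac{\omega_j}R .$$

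The same bound holds for general $f_i$, by approximation in $H^1(\mathbb{R}^d)$ with $s_i$ fixed.

If $x\in X\setminus U_i$, then $G_i$ vanishes on the ball of radius $r$ about $x$. The Cauchy–Schwarz inequality and the rapid decay of $K$ give

$$|G_i-K_R*G_i|(x)\leq\|G_i\|\left(\int_{|y|\geq r}|K_R(y)|^2dy\right)^{1/2}\lesssim\frac1R .$$

As $X$ has finite measure, summing over $i$ yields $\|\phi_j-B_j\|_X\lesssim\omega_j/R$. It remains to take $R=A\omega_j/\varepsilon$ with $A$ large enough. $\square$

## 4 Conclusion

The comparison between intrinsic and extrinsic bandwidths follows from graph coordinates, Fubini's theorem, Green's formula and Plancherel's theorem. The same construction shows that, at a fixed precision, $\phi_j$ is approximated on $X$ by a function of band $\mathcal{O}(\omega_j)$ and energy $\mathcal{O}(\omega_j^{-p})$ that is concentrated within $1/\omega_j$ of $X$.

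## A Smooth potentials

The statement in [1] does not specify how $C$ depends on $\varepsilon$, but for smooth $Q$ its proof points to the rate $\mathcal{O}(\varepsilon^{-1/m})$ for each $m\geq1$. Our $F_j$ has this rate too. Only this refinement requires elliptic theory, and here the constants may depend on $m$ and on the derivatives of $Q$.

When $Q$ is smooth, so is $\phi_j$, and smooth functions on $X$ satisfy $\|f\|_{H^{k+2}}\leq c_k(\|\Delta f\|_{H^k}+\|f\|_{H^k})$ for $k\geq0$ [7, Chapter 5]. As $\Delta\phi_j=(\nu_j^2-Q)\phi_j$, we get $\|\phi_j\|_{H^{k+2}}\lesssim\omega_j^2\|\phi_j\|_{H^k}$. Starting from $\|\phi_j\|_X=1$ and (3), this gives $\|\phi_j\|_{H^k}\lesssim\omega_j^k$ for $k\leq m$. The substitution used for (2) now yields

$$\|\nabla^mG_i\|\lesssim s_i^{p/2}\sum_{k=0}^m s_i^{k-m}\|f_i\|_{H^k}\lesssim\omega_j^m\|F_j\| .$$

Truncating $\widehat F_j$ at radius $R$ therefore leaves a relative error $\lesssim(\omega_j/R)^m$, which is the claimed rate.

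## B Submanifolds with boundary

No boundary terms occur in [1]. Proposition 2 nevertheless remains true when $X$ has a smooth boundary with Dirichlet or Neumann conditions, because (3) still holds.

In a boundary chart, $X$ is the part of a graph lying over one side of a smooth hypersurface of $\mathbb{R}^d$. Extend $f_i$ across this hypersurface by flattening it and reflecting evenly, with a fixed cutoff that keeps the support inside the chart. This operation is bounded on $L^2$ and on $H^1$, so (1) is preserved. If $p\geq1$, the proof continues as before, with $r$ chosen for the enlarged supports. If $p=0$, take

$$F(x)=\max\big(0,\,1-\omega\operatorname{dist}(x,X)\big)\sum_if_i(x).$$

The upper bounds of Lemma 3 follow from (1), and $\|F\|\geq\|f\|_X$ because $F$ extends $f$.

In both cases there is one change to the statement: even reflection preserves continuity but not differentiability, so the $C^k$ assertion is made only for $k=0$.
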